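# Extracting nested *n*-of-*m* rules with an exponent sublinear in the nesting level

Claude

*Autonomous unpublished manuscript*

## Abstract

A unit in a trained network can be described by the symbolic rule whose weight template lies nearest to its weights. For a unit with $k$ inputs coded $-1/+1$, Alexander and Mozer (1999) find the nearest *n*-of-*m* expression nested inside at most $L$ alternating OR and AND gates by searching $O(k^{L+2})$ templates. We show that the exponent need not grow linearly with $L$. For arbitrary weights, an exactly nearest template can be found in $k^{O(\sqrt L)}$ operations when $1\le L\le \log k/\log\log k$, and in $k^{O(L^{3/4})}$ operations for every $L\ge1$. The constants in these exponents are large, so for small $L$ we give a simple exact procedure using $O(k^{L+1}+k\log k)$ operations. If a distance within a factor $1+\varepsilon$ of the minimum is acceptable, $O(k^4/\varepsilon^2)$ operations suffice regardless of $L$. The proofs treat the multipliers of a template as the remainders of a continued fraction.

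*Keywords:* Neural networks; Rule extraction; Weight templates; Continued fractions; Lower envelopes

## 1. Rule extraction with nested expressions

A list of weights seldom tells its reader what a unit is doing. Take a unit with five inputs and the following weights, the last entry being the bias:

$$\mathbf w=(4.1,\ 1.9,\ 1.1,\ 1.0,\ 0.9;\ -2.0).$$

This vector is close to $(4,2,1,1,1;-2)$, which on $-1/+1$ inputs computes

$$AND\,[\,I_1,\ OR\,(I_2,\ 2\text{ of }(I_3,I_4,I_5))\,].$$

The rule explains the unit: the first input is required, and it needs the support of either the second input or a majority of the others.

Alexander and Mozer (1999) made this kind of reading systematic. Each rule is assigned a *weight template*, a vector fixed up to a positive scale, and the extracted rule is the one whose template is nearest to $\mathbf w$. Their theorems show that the signs and magnitudes of the weights settle which input plays which role. What remains is to choose the form of the rule, and they do this by enumeration. Every level of nesting multiplies the work by $k$.

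The levels cannot simply be optimized one after another. Adding a term to an inner gate changes the weights of the gates outside it, as well as the bias and the best scale. This article shows that the interaction can be summarized by two real parameters, and that few choices of the outer gates are best for any value of those parameters. Sections 2 and 3 state the results and describe the procedures. Appendix A contains the main proofs.

## 2. Templates for nested expressions

A *term* is an input or its negation. An expression of level 0 is an *n*-of-*m* expression with $1\le n\le m$. An expression of level $\ell\ge1$ is the OR or AND of an expression of level $\ell-1$ and a nonempty *block* of terms. The gates alternate, and no input appears twice. We call the innermost *n*-of-*m* expression the *core*.

Alexander and Mozer write out the templates for levels 0 and 1. The higher levels follow by repeating their boundary conditions, under which a barely satisfied expression has net input $p$ and a barely violated one has net input $-p$.

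Take $p=1$, and suppose that the net input of an expression ranges from $1-2\alpha$ to $2\beta-1$, so that its bias is $\beta-\alpha$. The core has weights of magnitude 1 and $(\alpha,\beta)=(n,m+1-n)$. The boundary conditions then give two rules:

1. An OR gate with $a$ new terms gives each the weight $\alpha$, and changes the pair to $(\alpha,\beta+a\alpha)$.
2. An AND gate with $a$ new terms gives each the weight $\beta$, and changes the pair to $(\alpha+a\beta,\beta)$.

One application reproduces Eqs. (7)–(10) of their paper. Negated terms receive negative weights, and unused inputs receive zero.

Number the blocks from the outside in, and let their sizes be $a_1,\dots,a_\ell$. Let $(r,s)$ be the core's pair, ordered so that $r$ is the weight of the innermost block. Thus $m=r+s-1$. We call $(a_1,\dots,a_\ell;r,s)$ the *shape* of the expression. Define

$$y_\ell=r,\qquad y_{\ell+1}=s,\qquad y_{i-1}=a_iy_i+y_{i+1}\quad(1\le i\le\ell). \tag{1}$$

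Block $i$ has weight $y_i$, and the bias is $\pm(y_0-y_1)$. If $\mathbf u$ is the resulting vector, the instantiated templates are the vectors $p\mathbf u$ with $p>0$. We also admit the two constant templates, in which only the bias is nonzero.

The *extraction problem* is to minimize $\|p\mathbf u-\mathbf w\|$ over all templates of level at most $L$, given a nonzero $\mathbf w\in\mathbb R^{k+1}$. Let $\Delta$ denote the minimum. We assume $k\ge4$ and $0\le L\le k$, and take logarithms to base 2. An *operation* is an arithmetic operation, a comparison, or a rounding to an integer. For rational weights, bit costs are larger by a factor polynomial in the input length.

**Theorem 1.** *The extraction problem can be solved exactly and deterministically in*

(a) $O(k^{L+1}+k\log k)$ *operations for every* $L\ge0$;

(b) $k^{O(\sqrt L)}$ *operations when* $1\le L\le\log k/\log\log k$;

(c) $k^{O(L^{3/4})}$ *operations for every* $L\ge1$.

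*All implied constants are absolute.*

Part (b) covers every fixed $L\ge 1$ once $k$ is large. Part (c) with $L=k$ handles unrestricted nesting in $2^{O(k^{3/4}\log k)}$ operations, although the number of shapes is exponential in $k$.

**Theorem 2.** *For every $L$ and every $0<\varepsilon\le1$, a template of level at most $L$ within distance $(1+\varepsilon)\Delta$ of $\mathbf w$ can be found deterministically in $O(k^4/\varepsilon^2)$ operations. The template found is exactly nearest if some nearest template has scale $p\ge\varepsilon\Delta$.*

## 3. The algorithms in detail

### 3.1. Scoring a template

The set of templates is unchanged by permuting or negating inputs. It is also unchanged by negating the bias, which exchanges OR with AND and $n$ with $m+1-n$. We may therefore assume that

$$w_1\ge w_2\ge\dots\ge w_k\ge0,\qquad b=w_{k+1}\ge0.$$

All templates of a given shape have the same norm at $p=1$, and $y_1>\dots>y_\ell\ge1$. By the rearrangement inequality, it suffices to list the blocks in order, followed by the core and then zeros. We can take the bias to be $y_0-y_1$. This quantity is positive for $\ell\ge1$, and for $\ell=0$ its opposite belongs to the shape $(s,r)$. This is the reduction of Alexander and Mozer, applied at every level.

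Put $j_0=0$, and call $j_i=a_1+\dots+a_i$ the $i$th *boundary*. Let $W_i$ be the sum of the $w_j$ with $j_{i-1}<j\le j_i$. Then

$$G=\langle\mathbf u,\mathbf w\rangle=b(y_0-y_1)+\sum_{i=1}^{\ell}y_iW_i+\sum_{j=j_\ell+1}^{j_\ell+m}w_j. \tag{2}$$

Any real sequence satisfying the recurrence in Eq. (1) has $a_iy_i^2=y_{i-1}y_i-y_iy_{i+1}$, and hence

$$\sum_{i=e}^{f}a_iy_i^2=y_{e-1}y_e-y_fy_{f+1}. \tag{3}$$

Adding the contributions of the core and the bias gives

$$\|\mathbf u\|^2=S^2-D,\qquad S=\sqrt{y_0^2-y_0y_1+y_1^2},\qquad D=(r-1)(s-1). \tag{4}$$

When $G>0$, the best scale is $G/\|\mathbf u\|^2$ and the squared distance is $\|\mathbf w\|^2-G^2/\|\mathbf u\|^2$. Our task is thus to maximize the *score* $G/\sqrt{S^2-D}$ over shapes. The constant templates are checked separately.

### 3.2. Choosing the core

A *head* is a possibly empty word $(a_1,\dots,a_i)$ of positive integers with sum at most $k-1$. To *close* a head is to find the core that gives it the highest score.

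For a fixed head and a fixed $m$, substitute $s=m+1-r$. Then $G=g_0+g_1r$ and $\|\mathbf u\|^2=c_0+c_1r+c_2r^2>0$. The derivative of the score in $r$ has the sign of

$$(2g_1c_0-g_0c_1)+(g_1c_1-2g_0c_2)\,r.$$

This is affine in $r$. It suffices to try $r=1$, $r=m$, and the integers next to its root, if it has a unique root in $[1,m]$.

The linear forms that give $y_0$, $y_1$ and the head's contribution to $G$ can be updated in constant time when a block is appended, using prefix sums of the weights. Closing a head therefore takes $O(k)$ operations. There are $O(k^L)$ heads with at most $L$ blocks, which proves Theorem 1(a).

### 3.3. Pruning the search space using two parameters

A head with $i$ blocks and sum $j$ is said to have *level* $i$ and to belong to the *node* $(i,j)$. Heads at the same node can be exchanged without disturbing the inner part of a shape.

For a head $h$ of level $i$ and $x\in[0,1]$, run the recurrence in Eq. (1) outward from $(y_i,y_{i+1})=(1,x)$. For $\mu>0$, define

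$$Q_h(x)=y_0^2-y_0y_1+y_1^2,\qquad G_h(x)=b(y_0-y_1)+\sum_{e=1}^{i}y_eW_e,$$

$$F_h(x,\mu)=\mu\sqrt{Q_h(x)}-G_h(x).$$

The parameter $x$ summarizes the inner part of the shape, and $\mu$ is a price on $S$.

We say that $h$ *wins at* $(x,\mu)$ if it minimizes $F_h(x,\mu)$ among all heads at its node. Ties go to the lexicographically first head. A head is *live* if it wins somewhere. The empty head wins everywhere.

Appendix A establishes three facts:

- Every prefix of a live head is live.
- Some best shape either has level 0 or consists of a live head, one further block and a core.
- The number of live heads of level at most $L$ obeys the bounds in Theorem 1(b) and (c).

### 3.4. Algorithm summary

```
Sort the weights, remove their signs, and form prefix sums.
Score the constant templates. Close and retain the empty head.
For i = 1 to L
   1. Extend each retained head of level i-1 by every feasible block.
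   2. Close each extension and record the best score.
   3. Retain only the extensions that are live.
Return the best expression, with the original signs and order restored.
```

### 3.5. A variation whose cost does not depend on the level

Large multipliers leave visible steps in the sorted weights, while very small ones hardly affect the distance. Theorem 2 follows by searching only the range in between.

*Mark* each position $j\le k-2$ for which $w_j-w_{j+1}>w_{j+2}/2$. The *continuant* of a word $(\tau_1,\dots,\tau_\nu)$ is the numerator, in lowest terms, of $\tau_1+1/(\tau_2+\dots+1/\tau_\nu)$. The empty word has continuant 1. Generate heads by making the following choices in all possible ways:

```
1. Choose c in {1,...,k}. Take the marked positions below c as boundaries.
2. Add any subset of {c, c+1} as further boundaries.
3. Optionally append one block of any size.
4. Append a word, possibly empty, with continuant at most 9/ε.
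5. Optionally append one block of any size.
```

Close every resulting head of level at most $L$. Return the best template found, the constant templates included.

### 3.6. A simple example

For the weights in Section 1, positions 1 and 2 are marked, since $2.2>0.55$ and $0.8>0.5$. Position 3 is not. These marks give the head $(1,1)$.

With the core $(2,2)$, Eq. (1) gives $(y_0,y_1,y_2,y_3)=(6,4,2,2)$. Hence $S^2=28$, $D=1$ and $G=27.2$. This candidate has scale about $1.007$ and squared distance about $0.039$. The original bias was negative, so the outer gate is AND, and we recover the rule of Section 1.

## 4. Related work

### 4.1. Alexander and Mozer

Weight templates originate with McMillan (1992). The expression classes, the boundary conditions, the Euclidean objective and the reduction by signs and magnitudes are due to Alexander and Mozer (1995, 1999). Their $O(k^{L+2})$ bound is the best earlier bound known to us for this problem.

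### 4.2. Wei and colleagues

Projection onto a scaled discrete set also arises in weight quantization. Wei et al. (2026) give a linear-time exact algorithm for every fixed codebook, in a model with unit-cost rounding, improving on sweeps such as that of Idelbayev et al. (2021). In their setting the coordinates can be rounded independently once the scale is fixed. In a nested template the multipliers and the bias depend on the block sizes, so those algorithms do not apply directly.

### 4.3. Other research

Replacing a nonlinear objective by a supporting linear one, as in Lemma 1, is a standard device. Nikolova et al. (2006) use it for stochastic shortest paths, together with the bound of Gusfield (1980) on parametric shortest paths. That bound relies on the best way of reaching a node being independent of the continuation. Here the best head depends on the continuation through $x$, and Lemma 5 addresses this dependence.

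Eq. (3) is the classical dissection of a rectangle into squares by Euclid's algorithm. It also appears in the weight expansions of McDuff and Schlenk (2012). Bounding a lower envelope through forbidden alternations goes back to Davenport and Schinzel (1965).

Other work on rule extraction uses different objectives. Odense (2019) studies the trade-off between accuracy and complexity for *n*-of-*m* rules. Liu et al. (2020) extract Boolean formulas from threshold units, with concise output for decision lists, majority functions and certain combinations of them.

## 5. Conclusion and future directions

Exact extraction of nested *n*-of-*m* rules is possible with an exponent sublinear in the nesting level. Approximate extraction is possible with an exponent independent of it.

These are worst-case guarantees for ungrouped $-1/+1$ inputs, and we have run no simulations. We have not optimized the constants in Theorem 1(b) and (c), which improve on part (a) only for large $L$. The procedures of Sections 3.2 and 3.5 are the natural ones to implement. We leave open whether exact extraction is possible in time $f(L)\,k^{O(1)}$ for some function $f$, or in polynomial time for unrestricted $L$.

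## Appendix A

### A.1. Theorem 1

Part (a) was proved in Section 3.2. For parts (b) and (c) we use two published results.

**Sequences** (Szemerédi, 1974). A sequence on $N\ge 2$ symbols with no equal neighbors and no alternating subsequence of length six on two symbols has length $O(N\log^*N)$. Here $\log^*$ is the iterated logarithm.

**Sign patterns** (Basu et al., 2006). The sign patterns realized by $N\ge 2$ real polynomials of bounded degree in two variables can be listed in $N^{O(1)}$ operations. For rational coefficients the bit cost is polynomial.

There are fewer than $2^k$ heads. Thus a sequence of the first kind that uses $N$ distinct heads has length at most $\gamma N$, where $1\le\gamma=O(\log^*k)$. Throughout, $K=k+3$.

#### A.1.1. Correctness of the pruning

For a word $\tau$ of length $\nu\ge1$ with entries in $\{1,\dots,k\}$, put

$$\phi_\tau(x)=1/(\tau_1+1/(\tau_2+\dots+1/(\tau_\nu+x))),\qquad J_\tau=\phi_\tau([0,1]).$$

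Each map $x\mapsto1/(a+x)$ takes $[0,1]$ monotonically onto $[1/(a+1),1/a]$, with derivative exceeding $K^{-2}$ in absolute value. Hence, for a fixed $\nu$, the intervals $J_\tau$ have disjoint interiors and lengths greater than $K^{-2\nu}$.

**Lemma 1.** *If $h\tau$ wins at $(x,\mu)$, then $h$ wins at $(\phi_\tau(x),\mu)$. If a shape of level $\ell\ge1$ is optimal, then so is a shape of level $\ell$ whose first $\ell-1$ blocks form a live head.*

*Proof.* If $h$ has sum $j$, homogeneity gives

$$F_{ha}(x,\mu)=(a+x)\,F_h\!\left(\frac1{a+x},\mu\right)-(w_{j+1}+\dots+w_{j+a}).$$

Appending $a$ also preserves lexicographic order within a node. So if $h'$ beats $h$ at $(1/(a+x),\mu)$, then $h'a$ beats $ha$ at $(x,\mu)$. Induction proves the first claim.

For the second, let the optimal shape have values $G,S,D$ and score $\lambda>0$. Put

$$x=y_\ell/y_{\ell-1}\in(0,1),\qquad \mu=\lambda S/\sqrt{S^2-D}.$$

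Replace its first $\ell-1$ blocks by the head that wins at $(x,\mu)$ at their node. This leaves $D$ unchanged and gives new values $G',S'$.

By Eq. (2), $\mu S-G$ equals $y_{\ell-1}F_h(x,\mu)$ plus a quantity independent of the head $h$. Therefore

$$G'\ \ge\ G+\mu(S'-S)\ \ge\ \lambda\sqrt{S'^2-D}.$$

The last step holds because the middle expression is the tangent at $S$ to the concave function $\sigma\mapsto\lambda\sqrt{\sigma^2-D}$. The new shape thus has score at least $\lambda$. ∎

#### A.1.2. A head's polynomial determines its last blocks

For a polynomial $q(x)=A+2Bx+Cx^2$, write $[q]=\max(|A|,|B|,|C|)$. Then $|q|\le4[q]$ on $[0,1]$.

Let $A_h,B_h,C_h$ be these coefficients for $Q_h$. For the empty head they are $1,-\tfrac12,1$. The identity $Q_{ha}(x)=(a+x)^2Q_h(1/(a+x))$ gives

$$A_{ha}=a^2A_h+2aB_h+C_h,\qquad B_{ha}=aA_h+B_h,\qquad C_{ha}=A_h. \tag{5}$$

This substitution preserves $AC-B^2=3/4$. Every head of level $i\ge1$ satisfies

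$$0<C\le A,\qquad A/K\le B\le A,\qquad 1\le A\le K^{2i}. \tag{6}$$

At level 1 this follows from $(A,B,C)=(a^2-a+1,\ a-\tfrac12,\ 1)$. At later levels it follows from Eq. (5), since $A_h\le A_{ha}\le(a+1)^2A_h$ and $aA_h\le B_{ha}\le A_{ha}$, while $a(a+3)\ge(a+1)^2$. In all cases $A_{ha}\le K^2A_h$.

**Lemma 2.** *If two heads $g,g'$ of the same level differ in one of their last $\nu$ entries, then $[Q_g-Q_{g'}]\ge K^{-4\nu}A_g$.*

*Proof.* Write $g=ha$, $g'=h'a'$ and $E=[Q_g-Q_{g'}]$.

Suppose first that $a\ne a'$. By Eq. (5), $B_g/C_g=a+B_h/A_h$, and similarly for $g'$. The ratios $B_h/A_h$ and $B_{h'}/A_{h'}$ either both lie in $[1/K,1]$ or both equal $-\tfrac12$. Hence

$$\frac1K\le\left|\frac{B_g}{C_g}-\frac{B_{g'}}{C_{g'}}\right|\le\frac E{C_g}\left(1+\frac{B_{g'}}{C_{g'}}\right)\le\frac{EK}{A_h}\le\frac{EK^3}{A_g}.$$

So $E\ge K^{-4}A_g$. This case includes $\nu=1$.

Now suppose that $a=a'$. Inverting Eq. (5) gives

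$$A_h=C_g,\qquad B_h=B_g-aC_g,\qquad C_h=A_g-2aB_g+a^2C_g,$$

and likewise for $h'$. Thus $[Q_h-Q_{h'}]\le K^2E$. By induction on $\nu$, the left side is at least $K^{-4(\nu-1)}A_h\ge K^{-4\nu+2}A_g$. ∎

**Lemma 3.** *Let $q$ have degree at most two, and let $\omega>0$. If $|q|\le\theta$ at three points of $[0,1]$ that are pairwise at least $\omega$ apart, then $[q]\le3\theta/\omega^2$. Consequently, if $[q]>3\theta/\omega^2$, two intervals of length $\omega$ cover the set $\{x\in[0,1]:|q(x)|\le\theta\}$.*

*Proof.* Each of the three Lagrange basis polynomials has $[\,\cdot\,]\le\omega^{-2}$, which proves the first claim. For the second, cover the set greedily from the left. If a third interval were needed, the three left endpoints would contradict the first claim. ∎

#### A.1.3. Counting winners at one price

Fix $\mu$. A *piece* of a node is a maximal interval of values of $x$, possibly a single point, on which one head wins.

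**Lemma 4.** *For every $\mu>0$ and every integer $R\ge1$, the nodes of any one level $i\le L$ have, in total, at most*

$$P=k^{R+1}(2\gamma)^{\lceil L/R\rceil}$$

*pieces.*

*Proof.* Since $AC-B^2=3/4$, we have $(\sqrt{Q_h})''=\tfrac34Q_h^{-3/2}$. Also $G_h$ is affine. For distinct heads $h,h'$ at a node, $(F_h-F_{h'})''$ therefore vanishes only where $Q_h=Q_{h'}$. These polynomials are distinct by Lemma 2, so they agree at no more than two points. By Rolle's theorem, $F_h-F_{h'}-\kappa$ has at most four zeros for every constant $\kappa$.

Suppose that $h$ and $h'$ win alternately at six points, with $h$ lexicographically first. Then $F_h-F_{h'}$ is nonpositive where $h$ wins and positive where $h'$ wins. A small $\kappa>0$ would give five zeros, which is impossible. So a node with $N$ distinct winners has at most $\gamma N$ pieces.

Let $P_i$ be the total number of pieces at level $i$, so that $P_0=1$. Let $1\le\nu\le R$. By Lemma 1, every winner at level $i+\nu$ has the form $h\tau$, where $J_\tau$ meets a piece on which $h$ wins.

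Fix a node of level $i$, and list the intervals $J_\tau$ from left to right. If a piece meets both $J_\tau$ and an earlier interval, it contains the left endpoint of $J_\tau$. Only one piece does so. The number of intersecting pairs is therefore at most the number of pieces plus $k^\nu$. Summing over at most $k$ nodes gives

$$P_{i+\nu}\le\gamma\,(P_i+k^{R+1}).$$

At most $\lceil L/R\rceil$ applications of this inequality prove the lemma. ∎

#### A.1.4. Counting winners at all prices

**Lemma 5.** *Let $P$ be as in Lemma 4, and let $T$ be an integer with $1\le T\le L$. The number of live heads of level at most $L$ is at most*

$$k^{O(T)}\,(13\,TkP^2)^{\lceil L/T\rceil}.$$

*Proof.* We divide the prices into $k^{O(T)}$ windows. We then show that, within a window, $T$ further levels multiply the number of winners by at most $13TkP^2$. Put

$$\omega=K^{-2T},\qquad \eta=K^{-16T},\qquad \Gamma=\{0,\omega,2\omega,\dots,1\}.$$

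*Step 1: the windows.* For a node $v$ with level between 1 and $L$, let $q_v(x,\mu)$ be $Q_h(x)$ for the head $h$ that wins there at $(x,\mu)$. By Eq. (6), $1\le q_v\le4K^{2L}$.

Suppose that $h$ wins at $(x,\mu)$ and $h'$ wins at $(x,\mu')$, with $\mu<\mu'$. Adding the two optimality inequalities gives

$$(\mu'-\mu)\left(\sqrt{Q_{h'}(x)}-\sqrt{Q_h(x)}\right)\le0.$$

So $q_v(x,\mu)$ is nonincreasing in $\mu$.

Label each $\mu$ by the integers $\lfloor\log_{1+\eta}q_v(x,\mu)\rfloor$, over all such nodes $v$ and all $x\in\Gamma$. Each integer is monotone in $\mu$ and takes $O(L\eta^{-1}\log K)$ values. The prices with a given label thus form an interval, which we call a *window*. The number of windows is

$$O\!\left(Lk\cdot|\Gamma|\cdot L\eta^{-1}\log K\right)=k^{O(T)}.$$

Fix a window. Call a head of level at most $L$ *active* if it wins for some $x$ and some price in the window. Choose one such price for each active head, and let $\mu_-$ and $\mu_+$ be the least and greatest prices chosen. Shrinking the window to $[\mu_-,\mu_+]$ leaves the active heads unchanged. By Lemma 1, their prefixes are active.

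Call a nonempty active head *familiar* if its last $T$ entries agree with those of some head of the same level that wins somewhere at price $\mu_+$. For levels below $T$, all entries must agree. The other nonempty active heads are *unfamiliar*.

*Step 2: unfamiliar heads win only on short intervals.* We claim that, for an unfamiliar head $g$, all values of $x$ at which it wins during the window are covered by $6P$ intervals of length $\omega$.

Overlay the pieces of its node at prices $\mu_-$ and $\mu_+$. This divides $[0,1]$ into at most $2P$ intervals, on each of which the two winners $g_-$ and $g_+$ are fixed. An interval containing at most two points of $\Gamma$ is covered by three intervals of length $\omega$.

Consider an interval $I$ containing at least three points of $\Gamma$, and put $A=A_{g_+}$. The prices $\mu_-$ and $\mu_+$ have the same label, so at those points

$$0\le Q_{g_-}-Q_{g_+}\le\eta\,Q_{g_+}\le4\eta A.$$

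Lemma 3 gives $[Q_{g_-}-Q_{g_+}]\le12\eta A/\omega^2$. Hence $|Q_{g_-}-Q_{g_+}|\le\theta$ throughout $[0,1]$, where $\theta=48\eta A/\omega^2$.

If $g$ wins at some $x\in I$ during the window, monotonicity in the price gives $Q_{g_+}(x)\le Q_g(x)\le Q_{g_-}(x)$. Thus

$$|Q_g(x)-Q_{g_+}(x)|\le\theta.$$

On the other hand, $g$ is unfamiliar, so Lemma 2 gives

$$[Q_g-Q_{g_+}]\ \ge\ K^{-4T}A\ >\ 144K^{-8T}A\ =\ 3\theta/\omega^2.$$

By Lemma 3, two intervals of length $\omega$ cover all such $x$. This proves the claim.

*Step 3: unfamiliar heads have few active extensions.* Let $g$ be unfamiliar, and let $g\tau$ be active, where $\tau$ has length $1\le\nu\le T$. By Lemma 1, $J_\tau$ meets one of the intervals from Step 2.

For a fixed $\nu$, the intervals $J_\tau$ have disjoint interiors and are longer than $\omega$. An interval of length $\omega$ meets at most two of them. Hence $g$ has at most $12P$ active extensions by exactly $\nu$ blocks. The same bound is trivial for $\nu=0$.

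*Step 4: all active heads have few active extensions.* Fix an active head $h$. At each of the next $T$ levels it has at most $P$ familiar extensions. Indeed, such an extension is determined by $h$ and by its last $T$ entries, and at most $P$ heads of that level win at price $\mu_+$.

Now consider an unfamiliar extension of $h$ by exactly $\nu\le T$ blocks. Take its shortest unfamiliar prefix that is strictly longer than $h$. That prefix is obtained by appending one block either to $h$ or to a familiar extension of $h$. There are at most $(1+(T-1)P)k\le TPk$ possibilities for it, and Step 3 applies to each.

So the number of active extensions of $h$ by exactly $\nu$ blocks is at most

$$P+TPk\cdot12P\le13\,TkP^2.$$

Starting from the empty head, at most $\lceil L/T\rceil$ applications bound the number of active heads at each level. Summing over levels and windows proves the lemma. ∎

#### A.1.5. Running time

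By Lemma 1, every live head of level $i$ is among the extensions formed by the algorithm of Section 3.4. The winner among those extensions at any node and any $(x,\mu)$ is therefore the true winner.

By quantifier elimination, the sign of $F_h-F_{h'}$ is determined by the signs of a bounded number of polynomials of bounded degree in $(x,\mu)$. Take these polynomials for all pairs of extensions at a node, together with $x$, $1-x$ and $\mu$, and list their sign patterns. Each pattern with $0\le x\le1$ and $\mu>0$ determines a winner, so this identifies the live heads.

If there are $H$ live heads of level at most $L$, the algorithm thus uses $(kH)^{O(1)}$ operations. It returns an optimum by Lemma 1.

For part (b), take $R=1$ and $T=\lceil\sqrt L\rceil$. Since $\log(2\gamma)=O(\log\log k)$, the hypothesis on $L$ gives $P=k^{O(1)}$. Lemma 5 then gives $H=k^{O(\sqrt L)}$.

For part (c), take $R=\lceil\sqrt L\rceil$ and $T=\lceil L^{3/4}\rceil$. Now $P=k^{O(\sqrt L)}$ and $\lceil L/T\rceil=O(L^{1/4})$, so $H=k^{O(L^{3/4})}$. ∎

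### A.2. Theorem 2

#### A.2.1. Running time

A nonempty word with continuant at most $9/\varepsilon$ is one of at most two continued fraction expansions of a rational number whose numerator and denominator are at most $9/\varepsilon$. So there are $O(\varepsilon^{-2})$ such words. The continuant does not decrease when an entry is appended or increased, so depth-first search lists them at constant cost per word.

The five steps of Section 3.5 offer $k$, $4$, $O(k)$, $O(\varepsilon^{-2})$ and $O(k)$ choices, respectively. Closing each head costs $O(k)$. The total is $O(k^4/\varepsilon^2)$.

#### A.2.2. Recovering the outer blocks

Let $\mathbf t=p\mathbf u$ be any nearest template. By Section 3.1 we may take it in sorted form, with the same scale. If it is constant or has level 0, the procedure finds an optimum, since the empty head is generated.

Otherwise, let its shape be $(a_1,\dots,a_\ell;r,s)$, and put $z_i=py_i$. Note that $|t_j-w_j|\le\Delta$ for every $j$. Let $c$ be the least position such that $c=j_\ell$ or $t_{c+2}\le5\Delta$. We claim that a position $j<c$ is marked exactly when it is a boundary of $\mathbf t$. For such a position, $t_{j+2}>5\Delta$.

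If $j$ is not a boundary, then $t_j=t_{j+1}$, and

$$w_j-w_{j+1}\le2\Delta<(t_{j+2}-\Delta)/2\le w_{j+2}/2.$$

If $j=j_i$, then $i<\ell$, and

$$t_j-t_{j+1}=(a_{i+1}-1)z_{i+1}+z_{i+2}\ge t_{j+2}.$$

To see the inequality, note that $t_{j+2}=z_{i+1}$ when $a_{i+1}\ge2$, and $t_{j+2}\le z_{i+2}$ when $a_{i+1}=1$. Consequently,

$$w_j-w_{j+1}\ge t_{j+2}-2\Delta>(t_{j+2}+\Delta)/2\ge w_{j+2}/2.$$

This proves the claim.

If $j_\ell\le c+1$, steps 1 and 2 generate the whole head of $\mathbf t$, and the answer is exact. Otherwise position $c+2$ lies in some block $e$, with $0<z_e\le5\Delta$. Steps 1–3 then generate $(a_1,\dots,a_e)$.

Put $\delta=\varepsilon\Delta/\sqrt3$. Let $f$ be the largest index in $\{e,\dots,\ell\}$ such that $z_i>\delta$ for all $e<i\le f$. If $f>e$, Eq. (1) shows that the continuant of $(a_{e+1},\dots,a_f)$ is at most

$$z_e/z_f<5\sqrt3/\varepsilon<9/\varepsilon.$$

So step 4 generates $(a_1,\dots,a_f)$.

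If $f\ge\ell-1$, step 5 completes the head of $\mathbf t$, and the answer is again exact. This includes the case $p\ge\varepsilon\Delta$, because then every $z_i\ge p>\delta$.

#### A.2.3. Discarding the inner blocks

It remains to treat $f\le\ell-2$, where $z_{f+2}<z_{f+1}\le\delta$. Let $\mathbf u'$ have the shape

$$(a_1,\dots,a_f;\ a_{f+1},1).$$

Its head is generated and closed, so the procedure returns a template at least as near to $\mathbf w$ as any positive multiple of $\mathbf u'$.

The core of $\mathbf u'$ occupies exactly block $f+1$ of $\mathbf t$. Its multipliers $y_i'$ satisfy the recurrence in Eq. (1) for $1\le i\le f+1$, with $y'_{f+1}=1$ and $y'_{f+2}=0$.

Let $M$ and $M'$ be the continuants of $(a_1,\dots,a_{f+1})$ and $(a_1,\dots,a_f)$. Then $M'\le M$, and

$$y_0'=M,\qquad z_0=Mz_{f+1}+M'z_{f+2}.$$

Choose $p'=z_0/M$, so that $0\le p'-z_{f+1}\le z_{f+2}$. The differences $d_i=z_i-p'y_i'$ satisfy the same recurrence, and $d_0=0$. By Eq. (3), the squared error on the first $f+1$ blocks is

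$$\sum_{i=1}^{f+1}a_id_i^2=-d_{f+1}d_{f+2}=(p'-z_{f+1})\,z_{f+2}\le\delta^2.$$

The squared error in the bias is $d_1^2$, which is at most this sum.

On the remaining inputs $\mathbf u'$ is zero. By Eq. (3) again, the squared error there is

$$\sum_{i=f+2}^{\ell}a_iz_i^2+mp^2=z_{f+1}z_{f+2}-p^2D\le\delta^2.$$

Hence $\|p'\mathbf u'-\mathbf t\|\le\sqrt3\,\delta=\varepsilon\Delta$. The triangle inequality gives $\|p'\mathbf u'-\mathbf w\|\le(1+\varepsilon)\Delta$. ∎
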